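# Asymptotic Analysis of Block Run-Length Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaman and Pippenger have given, with error $O(p)$, the expected length of an optimal binary prefix-free code for one geometrically distributed run length $K$ with parameter $p$. We consider the least expected length $L_d(p)$ of such a code for a block of $d$ independent run lengths. With $m=-1/\log_2(1-p)$, we show that
$$L_d(p)=dH(K)+F_d(d\log_2 m)+O(p^2)$$
uniformly for $d\ge1$ and $0<p\le 1/2$, where $H(K)$ is the entropy and $F_d$ is an explicit function with period $1$. For each fixed $d$ we also find the term of order $p^2$, with error $O(p^3)$. Underlying these results is a formula, involving a maximum over one real variable, that gives $L_d(p)$ for $p\le1/2$ with error at most $4p^{d+1}/\max\{2,(d-1)\log_2m\}$. For fixed $d\ge2$ the order of this error is exact: if $d\log_2m$ is uniformly distributed on $[n,n+1]$ and the integer $n$ tends to infinity, the normalized error converges in distribution to an explicit positive random variable.

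## 1. Introduction

In 1966, Golomb [G3] considered how to encode the lengths of the runs in a sequence of independent Bernoulli trials. Such a length $K$ takes the value $k\ge 0$ with probability $pq^k$, where $q=1-p$. Put
$$a=-\log q,\qquad m=\frac{\log 2}{a},$$
so that $q^m=1/2$. (Logarithms without a subscript are natural. We write $\{y\}$ for the fractional part of $y$, $\|y\|$ for its distance to the nearest integer, and $y_+$ for $\max\{y,0\}$.) Golomb treated integer values of $m$, and Gallager and Van Voorhis [G2] found an optimal binary prefix-free code for every $p$. The redundancy of these codes oscillates as $p\to0$ (see [G2] and Szpankowski [S]). Zaman and Pippenger [Z] showed that their expected length is
$$\log_2\frac{\log2}{p}+2+f\Bigl(\log_2\frac{\log 2}{p}\Bigr)+O(p),\qquad f(z)=4\cdot2^{-2^{1-\{z\}}}-\{z\}-1.\tag{1.1}$$

Let $L_d(p)$ be the least expected length of a binary prefix-free code for a block of $d$ independent copies of $K$. The proof of (1.1) starts from an explicit optimal code, and this approach is obstructed already for $d=2$: Bassino, Clément, Seroussi and Viola [B1] proved that no code for pairs is optimal for two different values of $p$. They constructed optimal codes for pairs when $m$ or $1/m$ is an integer, and found the limiting oscillation of the redundancy along integer $m$. They also noted that their reduction to a finite source for integer $m$ extends to $d>2$. For other parameters they estimated $L_2(p)$ numerically.

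We shall treat every $d\ge1$ and every $0<p\le1/2$, a restriction on $p$ that is in force throughout. Let $S$ be the sum of the run lengths in the block, so that the self-information of the block is $I=d\log_2(1/p)+S/m$. Define
$$\sigma(y)=1+\{y\}-2^{\{y\}},\qquad D(t)=1+t-2^t-\mathrm{Ex}[\sigma(t+I)],$$
and define $\Delta_d(p)$ by
$$L_d(p)=dH(K)+\max_t D(t)+\Delta_d(p).\tag{1.2}$$
In Section 2 we shall show that, with $J=(d-1)\log_2m$,
$$0\le\Delta_d(p)\le 4p^{d+1}\min_{1\le i\le\max\{1,J\}}\|im\|\le\frac{4p^{d+1}}{\max\{2,J\}},\tag{1.3}$$
where $i$ ranges over integers. In particular, $\Delta_d(p)$ vanishes when $m$ is an integer.

In Section 3 we shall obtain the asymptotic expansion. Put $z=d\log_2m$ and
$$A_d(y)=\sum_{j\in\mathbb Z}2^{-j}\,\frac{(y+j)_+^d}{d!}.$$
This function is continuous and increasing, is a polynomial on $[0,1]$, and satisfies $A_d(y+1)=2A_d(y)$. Let $x$ be the solution of $A_d(x)=2^{1-z}$. Let $Y$ have the density $\gamma(y)=(\log2)^dy^{d-1}2^{-y}/(d-1)!$ for $y>0$, with $\gamma(y)=0$ for $y\le 0$, and put
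$$F_d(z)=\mathrm{Ex}\bigl[\lceil Y-x\rceil\bigr]-z-d\log_2\frac{e}{\log2}.$$
Then $F_d$ has period $1$, and we shall prove that
$$L_d(p)=dH(K)+F_d(z)+O(p^2),\tag{1.4}$$
*with an implied constant independent of $d$.* For each fixed $d$ we shall prove the sharper formula
$$L_d(p)=dH(K)+F_d(z)+\frac{p^2}{\log2}\,G_d(p)+O(p^3).\tag{1.5}$$
Here, with $g=\sum_{l\in\mathbb Z}\gamma(x+l)$ and $B(y)=\{y\}^2-\{y\}+1/6$, we have $G_1(p)=g\|m\|^2-1/24$, and for $d\ge2$
$$G_d(p)=\frac{d(g-1)}{24}+\frac12\max_{|u|\le1/2}\ \sum_{l\in\mathbb Z}\gamma(x+l)\Bigl(B\bigl(m(x+l)-\tfrac d2+u\bigr)-u^2\Bigr).$$
For each $d$, the coefficient $G_d(p)$ is bounded and does not tend to $0$ with $p$.

For $d=1$ we have $F_1(z)=2+f(z)-\log_2(e/\log2)$, so (1.5) contains (1.1) and carries it two orders further. For $d=2$, with $\zeta=\{z+\log_23\}$ and $w=(6\cdot2^{-\zeta}-2)^{1/2}$, the definition gives
$$F_2(z)=\log_23-\zeta+2^{2-w}(1+w\log2)-2\log_2\frac e{\log2}.$$
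Along integer $m$, this leading term is the oscillation found in [B1]. The oscillations die out rapidly as $d$ grows:
$$|F_d(z)-\omega|<0.043\cdot9^{-d},\qquad \omega=\log_2\log_2e-\tfrac12=0.028766\ldots.\tag{1.6}$$

In Section 4 we shall determine the typical size of $\Delta_d(p)$. Fix $d\ge2$, and choose $p$ at random so that $z$ is uniform on $[n,n+1]$. As the integer $n$ tends to infinity,
$$\frac{J\,\Delta_d(p)}{p^{d+1}}\ \longrightarrow\ 2^{-Z}\min\Bigl\{\frac{U_1U_2}{X_1},\ \frac{(1-U_1)(1-U_2)}{X_2}\Bigr\}\tag{1.7}$$
in distribution. Here $Z$, $U_1$, $U_2$ and the pair $(X_1,X_2)$ are independent, and $U_1$ and $U_2$ are uniform on $[0,1]$. The variable $Z$ has density $y^{d-1}/\bigl((d-1)!\,A_d(y)\log2\bigr)$ on $y>0$. The pair $(X_1,X_2)$ has density $6/(\pi^2x_1x_2)$ on the triangle $x_1,x_2\le1<x_1+x_2$. Since the limit is almost surely positive, the order $p^{d+1}/\log(1/p)$ in (1.3) cannot be improved for any $d\ge2$.

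Several ingredients come from earlier work. Splitting the cost of a code into one layer for each length is the idea behind the algorithm of Larmore and Hirschberg [L]. Drmota and Szpankowski [D] round ideal lengths at a movable threshold in their generalized Shannon codes. The use of Fourier series for redundancies follows [S], and the maximum $0.086\ldots$ of $\sigma$ is the constant in Gallager's bound [G1]. The statistics of Farey fractions used in Section 4 are classical (see Hall [H1]).

## 2. Codes and Layers

Say that a block with sum $s$ lies at *level* $s$. Each such block has probability $p^dq^s$, and there are $v(s)=\binom{s+d-1}{d-1}$ of them. The number of blocks at levels less than $s$ is $V(s)=\binom{s+d-1}{d}$ for $s\ge0$, and $V(s)=0$ for $s<0$. Let $T(N)$ be the total probability of all but the $N$ most probable blocks. Extend $T$ to real $N\ge0$ by linear interpolation, so that it has slope $-p^dq^s$ on $[V(s),V(s+1)]$.

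Call a sequence $N=(N_0,N_1,\ldots)$ of non-negative integers *feasible* if
$$Q(N)=\sum_{l\ge0}2^{-l-1}N_l\le1.$$
We refer to the index $l$ as a *layer*. We claim that
$$L_d(p)=\min_{N\ \mathrm{feasible}}\ \sum_{l\ge0}T(N_l).\tag{2.1}$$
Given a code, let $N_l$ count its words of length at most $l$. Then $Q(N)$ is its Kraft sum, and its length exceeds $l$ with probability at least $T(N_l)$. Conversely, given a feasible sequence for which the sum in (2.1) is finite, assign to the $k$-th most probable block the length $\ell_k=\#\{l:N_l<k\}$. The expected length is then $\sum_lT(N_l)$. Deleting $\ell_k$ terms from $1/2+1/4+\cdots$ leaves at least $2^{-\ell_k}$, so $2^{-\ell_k}\le\sum_{l:N_l\ge k}2^{-l-1}$. Summing over $k$ gives Kraft's inequality, and a code with these lengths exists.

The feasible sequences form a compact set in the product topology, and the sum in (2.1) is lower semicontinuous in $(p,N)$. Thus the minimum is attained, and $L_d(p)$ is lower semicontinuous. Since $H(K)$ and $\max_tD(t)$ are continuous in $p$, the function $\Delta_d(p)$ is also lower semicontinuous.

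We next attach a multiplier $2^t$ to the constraint. Define thresholds $\theta_l$ by
$$p^dq^{\theta_l}=2^{t-l-1},\qquad\text{that is,}\qquad\theta_l=m(l+1-t+d\log_2p).\tag{2.2}$$
On $[V(s),V(s+1)]$ the function $T(N)+2^{t-l-1}N$ has slope
$$p^d(q^{\theta_l}-q^s).\tag{2.3}$$
It is therefore least when $V(\lceil\theta_l\rceil)\le N\le V(\lfloor\theta_l\rfloor+1)$, and its least value is $\mathrm{Ex}[\min\{1,2^{t+I-l-1}\}]$. Let $C_l(N)\ge0$ be its excess over this value. For $y\ge0$ we have
$$\sum_{l\ge0}\min\{1,2^{y-l-1}\}=\lfloor y\rfloor+2^{\{y\}}=y+1-\sigma(y).$$
Since $\mathrm{Ex}[I]=dH(K)$, it follows that
$$\sum_{l\ge0}T(N_l)=dH(K)+D(t)+\sum_{l\ge0}C_l(N_l)+2^t\bigl(1-Q(N)\bigr)\tag{2.4}$$
for $0\le t\le1$ and every non-negative real sequence with $Q(N)\le1$. The maximum of $D$ occurs in $[0,1]$, because $1+t-2^t$ is non-negative there and negative elsewhere, while the remaining term is periodic. Thus (2.1) and (2.4) give $\Delta_d(p)\ge0$.

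Let $Q^-(t)$ and $Q^+(t)$ be the values of $Q$ at the sequences $V(\lceil\theta_l\rceil)$ and $V(\lfloor\theta_l\rfloor+1)$, respectively. The function $Q^-$ is non-increasing and right-continuous, with left limits $Q^+$. For $t\ge0$ it equals $\mathrm{Ex}[2^{I-\lfloor t+I\rfloor}]$, so $Q^-(0)\ge1\ge Q^-(1)$. Hence there is a $t^*\in[0,1]$ such that
$$Q^-(t^*)\le1\le Q^+(t^*).$$
For $t=t^*$ we can therefore choose a real sequence $N^*$ with $Q(N^*)=1$ and with every $C_l(N_l^*)=0$. Applying (2.4) to $N^*$, first with $t^*$ and then with an arbitrary $t\in[0,1]$, shows that $t^*$ maximizes $D$. For the rest of this section we take $t=t^*$, so that
$$\Delta_d(p)=\min_{N\ \mathrm{feasible}}\Bigl(\sum_{l\ge0}C_l(N_l)+2^{t^*}\bigl(1-Q(N)\bigr)\Bigr).\tag{2.5}$$

Suppose now that $m$ is irrational. Then at most one threshold is an integer. If none is a non-negative integer, $N^*$ is feasible and $\Delta_d(p)=0$. Otherwise let $l^*$ be the *critical layer*, whose threshold is an integer $s^*\ge0$. For every other layer, $N_l^*=V(\lceil\theta_l\rceil)$ is an integer. Put
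$$r^+=\{N^*_{l^*}\},\qquad r^-=1-r^+,\qquad\delta_i^+=\{-im\},\qquad\delta_i^-=\{im\},\qquad\lambda=p^{d+1}q^{s^*}.$$

Consider the layer $l^*+i$, where $i\ge1$, whose threshold is $s^*+im$. For $0\le y\le1$ we have
$$py\le1-q^y\le q^{-y}-1\le py/q.$$
By (2.3), each of the first $v(s^*+\lceil im\rceil)$ unit steps upward from $N^*_{l^*+i}$, and each of the first $v(s^*+\lfloor im\rfloor)$ unit steps downward, increases $C_{l^*+i}$ by an amount between
$$\lambda2^{-i}\delta_i^\pm\qquad\text{and}\qquad\lambda2^{-i}\delta_i^\pm/q.\tag{2.6}$$
The sign is $+$ for upward steps and $-$ for downward steps. Every further step in either direction costs at least $\lambda2^{-i}$.

To bound (2.5) from above, fix a sign and an integer $i$ with $1\le i\le\max\{1,J\}$. With $M=\lfloor m\rfloor\ge1$, we first check that $v(iM)\ge2^i-1$. This is trivial for $i=1$. Otherwise $y=i/(d-1)$ lies in $[0,\log_2(M+1)]$. The inequality $1+yM\ge2^y$ holds at both ends of this interval, and so throughout it by convexity. Thus
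$$v(iM)=\prod_{1\le j\le d-1}(1+iM/j)\ge(1+yM)^{d-1}\ge2^i.$$

Expand $r^\pm$ in base $2^i$ as $\sum_{k\ge1}e_k2^{-ki}$, with $0\le e_k\le2^i-1$. Change $N^*_{l^*}$ by $\mp r^\pm$, and change $N^*_{l^*+ki}$ by $\pm e_k$ for each $k\ge1$. The result is a feasible sequence with $Q=1$. The change in the critical layer costs nothing, since that entry remains in $[V(s^*),V(s^*+1)]$. All the other steps are covered by (2.6), since $e_k\le v(iM)$. We have $\delta^\pm_{ki}\le k\delta_i^\pm$, and summing the tails of the expansion gives $\sum_k ke_k2^{-ki}\le r^\pm+\sum_{k\ge1}2^{-ki}$. Therefore
$$\Delta_d(p)\le\frac{\lambda}{q}\,\delta_i^\pm\Bigl(r^\pm+\frac1{2^i-1}\Bigr).\tag{2.7}$$

Choosing the sign for which $\delta_i^\pm=\|im\|$ gives $\Delta_d(p)\le4p^{d+1}\|im\|$. This inequality extends to rational $m$ by lower semicontinuity, on letting irrational values decrease to $m$. Finally, $\|m\|\le1/2$, and for $J\ge1$ Dirichlet's approximation theorem supplies an $i\le J$ with $\|im\|\le1/J$. This proves (1.3).

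In Section 4 we shall need a matching lower bound. Let $m$ again be irrational, with a critical layer $l^*$. Given a feasible $N$, put $n_i=N_{l^*+i}-N^*_{l^*+i}$ and $\tau=2^{l^*+1}(1-Q(N))\ge0$. Multiplying $Q(N^*)-Q(N)$ by $2^{l^*+1}$ and reducing modulo $1$ gives
$$\tau+\sum_{i\ge1}2^{-i}n_i\equiv r^+\pmod 1.$$
Thus either $\tau+\sum_i2^{-i}(n_i)_+\ge r^+$ or $\sum_i2^{-i}(-n_i)_+\ge r^-$.

Fix an integer $J_1\ge1$, and disregard the steps covered by (2.6) in the layers $l^*+i$ with $i>J_1$. This reduces either sum by at most
$$E=\sum_{i>J_1}2^{-i}\,v(s^*+\lceil im\rceil).$$
Each remaining step in layer $l^*+i$ costs at least $\lambda2^{-i}\min_{k\le J_1}\delta_k^\pm$. The last term in (2.5) is $p^dq^{s^*}\tau\ge\lambda\tau$. We conclude that
$$\Delta_d(p)\ge\lambda\,\min_\pm\Bigl((r^\pm-E)\min_{1\le i\le J_1}\delta_i^\pm\Bigr).\tag{2.8}$$

## 3. The Asymptotic Expansion

We begin with a continuous analogue of $D$. Put $I_0=d\log_2(1/a)+Y$, and define $D_0$ as we defined $D$, with $I_0$ in place of $I$. The minimum of $l+2^{y-l}$ over integers $l$ is $y+1-\sigma(y)$, attained at $l=\lfloor y\rfloor$. Hence
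$$D_0(t)=\mathrm{Ex}\bigl[\min_{l\in\mathbb Z}(l+2^{t+I_0-l})\bigr]-2^t-\mathrm{Ex}[I_0].$$
Write $y(t)=1-t-d\log_2(1/a)$, so that $\lfloor t+I_0\rfloor=\lceil Y-y(t)\rceil$ almost surely. Then
$$\mathrm{Ex}\bigl[2^{I_0-\lfloor t+I_0\rfloor}\bigr]=m^d\int_0^\infty2^{-\lceil y-y(t)\rceil}\frac{y^{d-1}}{(d-1)!}\,dy=2^{z-1}A_d(y(t))=\frac{A_d(y(t))}{A_d(x)},$$
and differentiation under the expectation gives
$$D_0'(t)=2^t\log 2\,\Bigl(\frac{A_d(y(t))}{A_d(x)}-1\Bigr).\tag{3.1}$$
Thus $D_0$ is greatest at the point $t_0$ where $y(t_0)=x$, and as before $t_0\in[0,1]$. At this point the terms involving $2^t$ cancel. Since $\mathrm{Ex}[I_0]=d\log_2(e/a)=z+d\log_2(e/\log2)$, we obtain
$$\max_tD_0(t)=F_d(z).\tag{3.2}$$

We compare $D$ with $D_0$ by means of Fourier series. With $\chi_k=2\pi\mathrm ik/\log2$, the Fourier coefficients of $\sigma$ are
$$c_0=\frac32-\log_2e,\qquad c_k=-\frac{\log_2e}{\chi_k(1-\chi_k)}\quad(k\ne0).$$
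Moreover $\mathrm{Ex}[e^{2\pi\mathrm ikI}]=\varphi_k^d$ and $\mathrm{Ex}[e^{2\pi\mathrm ikI_0}]=\psi_k^d$, where
$$\varphi_k=\frac{p^{1-\chi_k}}{1-q^{1-\chi_k}},\qquad\psi_k=\frac{a^{-\chi_k}}{1-\chi_k}.$$
The maximum of $1+t-2^t-c_0$ is $\omega$. Therefore (3.2) gives
$$|F_d(z)-\omega|\le\sum_{k\ne0}|c_k|\,|\psi_k|^d\le\frac{2}{\log2}\Bigl(\frac{\log2}{2\pi}\Bigr)^{d+2}\sum_{k\ge1}\frac1{k^3}<0.043\cdot9^{-d},$$
which is (1.6). We also have
$$\max_t|D(t)-D_0(t)|\le\sum_{k\ne0}|c_k|\,|\varphi_k^d-\psi_k^d|.\tag{3.3}$$

Suppose that $d\ge2$. We shall bound (3.3) using only absolute constants. From $|1-q^{1-\chi_k}|^2=p^2+4q\sin^2(\pi k/m)$ and $p/(2\sqrt q)=\sinh(a/2)\le0.36/m$, we get
$$|\varphi_k|\le\min\Bigl\{1,\frac1{5m\|k/m\|}\Bigr\}.$$
Also $|\psi_k|\le1/(5|k|)$. With $h(w)=\sinh(w/2)/(w/2)$, we have
$$\frac{\varphi_k}{\psi_k}=\frac{h(a)^{1-\chi_k}}{h\bigl((1-\chi_k)a\bigr)}.$$

If $0<|k|\le m/2$, the number $(1-\chi_k)a$ has imaginary part at most $\pi$ in absolute value, and so stays away from the zeros of $h$. The ratio is then $1+O(a^2k^2)$, whence
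$$|\varphi_k^d-\psi_k^d|\le d\,(5|k|)^{1-d}\cdot O(a^2|k|).$$
Since $c_k=O(k^{-2})$ and $d\,5^{1-d}$ is bounded, these values of $k$ contribute $O(a^2)$ to (3.3).

Group the remaining values of $k$ according to the nearest multiple $jm$ of $m$, where $j\neq0$. Within a group, $c_k=O((jm)^{-2})$, while $|\varphi_k|^d\le\min\{1,|k-jm|^{-2}\}$ and $|\psi_k|^d\le k^{-2}$ have bounded sums. These groups contribute $O(m^{-2})=O(a^2)$ in all. Together with (1.3) and (3.2), this proves (1.4) uniformly for $d\ge2$.

We turn to (1.5), still with $d\ge2$. From now on, implied constants may depend on $d$. Write $Y=Y_1+\cdots+Y_d$, where the $Y_j$ are independent with density $2^{-y}\log2$ on $y>0$, and realize the run lengths as $\lfloor mY_j\rfloor$. The fractional parts $\{mY_j\}$ are independent of the run lengths and have density $1+O(a)$ on $[0,1)$. Let $W$ be their sum minus its mean. Then $I+W/m=I_0+\eta$ for a constant $\eta$, and taking expectations gives
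$$\eta=d\Bigl(H(K)-\log_2\frac ea\Bigr)=\frac{da^2}{24\log2}+O(a^4).\tag{3.4}$$
(Here we have expanded $H(K)\log2=-\log(1-e^{-a})+a/(e^a-1)$.)

Put $\kappa(w)=\mathrm{Ex}[(W-w)_+]-(-w)_+$, which vanishes outside $[-d,d]$. Taylor's formula gives $\mathrm{Ex}[\phi(W)]-\phi(0)=\int\kappa\,\phi''$ whenever $\phi''$ is a locally finite signed measure. Replacing the $\{mY_j\}$ by uniform variables changes $\kappa$ by $O(a)$, uniformly. After this replacement $W$ is uniform modulo $1$, so the periodic function $\sum_{s\in\mathbb Z}\kappa(\theta-s)$ has as its second derivative $1$ minus a unit mass at each integer. Its mean is $\int\kappa=\mathrm{Var}[W]/2=d/24$. These properties determine it, and so for the original $\kappa$ we have
$$\sum_{s\in\mathbb Z}\kappa(\theta-s)=\frac{B(\theta)}2+\frac d{24}+O(a),\qquad\int\kappa=\frac d{24}+O(a).\tag{3.5}$$

The second derivative of $\sigma$ is $-(\log2)^22^{\{y\}}$ plus a mass $\log2$ at each integer. Taking $\phi(w)=\sigma(t+I+w/m)$ and averaging over $S$, we obtain
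$$\mathrm{Ex}[\sigma(t+I_0+\eta)]-\mathrm{Ex}[\sigma(t+I)]=-a^2\int\kappa(w)\,\mathrm{Ex}\bigl[2^{\{t+I+w/m\}}\bigr]\,dw+a\sum_{l\in\mathbb Z}\mathrm{Ex}[\kappa(\theta_l-S)],\tag{3.6}$$
where, by (2.2), $\theta_l=m(y(t)+l)-d/2+O(a)$.

Put $\Lambda(t)=\mathrm{Ex}[2^{\{t+I_0\}}]$. The variable $I_0$ has a bounded density modulo $1$, and $I+w/m=I_0+O(a)$ for $|w|\le d$. Hence the first term on the right of (3.6) is $-da^2\Lambda(t)/24+O(a^3)$. The derivative of $\mathrm{Ex}[\sigma(t+I_0)]$ is the Lipschitz function $1-\Lambda(t)\log2$. By (3.4), the left side of (3.6) is therefore
$$D(t)-D_0(t)+\frac{da^2}{24\log2}-\frac{da^2}{24}\Lambda(t)+O(a^4).$$
For the last term of (3.6), observe that the formula $\Pr[S=s]=v(s)p^dq^s$ for $s\ge0$ implies
$$\Pr[S=s]=\frac{\gamma(y)}m+O(a^2e^{-|y|/2})$$
for all integers $s$ and real $y$ with $s-my$ bounded. (Near $y=0$ this uses $d\ge2$.) Substitute this estimate and (3.5) in (3.6). The terms involving $\Lambda$ cancel, and we obtain, uniformly in $t$,
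$$D(t)=D_0(t)+\frac{a^2}{\log2}\Bigl(\sum_{l\in\mathbb Z}\gamma(y(t)+l)\Bigl(\frac{B(\theta_l)}2+\frac d{24}\Bigr)-\frac d{24}\Bigr)+O(a^3).\tag{3.7}$$

It remains to maximize over $t$. We have $A_d'=A_{d-1}$. For $|y-x|\le1$, the ratio $A_{d-1}(y)/A_d(x)$ is Lipschitz in $y$ and lies between two positive constants, uniformly in $x$. Thus for $|t-t_0|\le1$, (3.1) gives both $D_0(t)\le F_d(z)-c(t-t_0)^2$, for some constant $c>0$, and
$$D_0(t)=F_d(z)-\frac{g\log2}2(t-t_0)^2+O(|t-t_0|^3).$$
Here we have used $2^{t_0}A_{d-1}(x)/A_d(x)=(\log2)^d2^{-x}A_{d-1}(x)=g$.

Since $D-D_0=O(a^2)$, the maximum of $D$ occurs at $t=t_0-u/m$ with $u$ bounded. For bounded $u$ we have
$$D_0(t)=F_d(z)-\frac{a^2gu^2}{2\log2}+O(a^3),\qquad y(t)=x+O(a),\qquad\theta_l=m(x+l)-\frac d2+u+O(a).$$
Substituting in (3.7) gives $\max_tD(t)=F_d(z)+a^2G_d(p)/\log2+O(a^3)$. The restriction to $|u|\le1/2$ in the definition of $G_d$ loses nothing, because the range of $B$ has length $1/4$. Since $a^2=p^2+O(p^3)$, and since $\Delta_d(p)=O(p^3)$ by (1.3), this proves (1.5) for $d\ge2$.

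For $d=1$ the bound (1.3) is only $O(p^2)$, so we use the optimal code of [G2] instead. With $b=\lceil\log(2-p)/a\rceil$, its expected length is
$$L_1(p)=l+1+\frac{q^{2^{l+1}}}{q^b(1-q^b)}$$
for any integer $l$ with $2^l\le b\le2^{l+1}$. (This is equation (2.4) of [Z], rearranged. When $b$ is a power of $2$, the two choices of $l$ give the same value.) The number $\log(2-p)/a$ lies in $(m-1/2,m)$ and equals $m-1/2+O(a)$. Thus $b$ is $\lfloor m\rfloor$ or $\lceil m\rceil$, we may take $l=\lfloor z\rfloor$, and $|b-m|=\|m\|+O(a)$. It follows that $4q^b(1-q^b)=1-a^2\|m\|^2+O(a^3)$, and so
$$L_1(p)=\lfloor z\rfloor+1+4\cdot2^{-2^{1-\{z\}}}\bigl(1+a^2\|m\|^2\bigr)+O(a^3).$$
On $[0,1]$ we have $A_1(y)=2y+2$, so $x=2^{1-\{z\}}-\lfloor z\rfloor-2$. Summing geometric series gives
$$\frac g{\log2}=4\cdot2^{-2^{1-\{z\}}},\qquad\mathrm{Ex}\bigl[\lceil Y-x\rceil\bigr]=\lfloor z\rfloor+1+\frac g{\log2}.$$
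With the expansion of $H(K)$ in (3.4), these formulas yield the expression for $F_1$ in Section 1, and prove (1.5) and (1.4) for $d=1$.

## 4. The Distribution of the Error

Fix $d\ge2$ and let $z$ be uniform on $[n,n+1]$. Write $m=M+\alpha$, where $M=\lfloor m\rfloor$. Almost surely $\alpha$ is irrational. The bounds (2.7) and (2.8) involve $s^*$, $r^+$ and the numbers $\delta_i^\pm$, and the last of these depend only on $\alpha$. (If there is no critical layer, set $s^*=r^+=0$. We shall see that the probability of this event tends to $0$.) Our main task is to show that, conditionally on any irrational value of $\alpha$,
$$(s^*/m,\ r^+)\longrightarrow(Z,U_1)\quad\text{in distribution as }n\to\infty.\tag{4.1}$$

We shall use the following fact. It belongs to the theory of generalized polynomials (see Bergelson and Leibman [B2]), but we give a direct proof.

*Let $P$ be a real polynomial in two variables with an irrational coefficient other than its constant term. Let $\beta$ be a real number outside the field generated over $\mathbb Q$ by the coefficients of $P$. Then the points*
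$$\bigl(\{\xi+\beta\nu\},\ \{P(\lfloor\xi+\beta\nu\rfloor,M+\nu)\}\bigr),\qquad1\le\nu\le R,\tag{4.2}$$
*become equidistributed in the unit square as $R\to\infty$, uniformly in the real number $\xi$ and the integer $M$.*

Write $\mathbf e(y)=e^{2\pi\mathrm iy}$. The first coordinates are equidistributed uniformly in $\xi$, since $\beta$ is irrational. Non-zero integer multiples of $P$ satisfy the same hypotheses as $P$. By Weyl's criterion (see [K]), it therefore suffices to show that, for every Riemann-integrable $\Phi$, the average of
$$\Phi(\{\xi+\beta\nu\})\ \mathbf e\bigl(P(\lfloor\xi+\beta\nu\rfloor,M+\nu)\bigr)\tag{4.3}$$
tends to $0$ uniformly. We use induction on the largest degree $k\ge1$ of a monomial of $P$ with an irrational coefficient.

Suppose that $k=1$. The terms of higher degree contribute a periodic factor on $\mathbb Z^2$, which is a finite combination of characters with rational frequencies. We may thus assume that $P(s,M)=b_1s+b_2M$, with $b_1$ or $b_2$ irrational. Apart from a constant factor of modulus $1$, (4.3) is then the product of $\mathbf e((b_1\beta+b_2)\nu)$ and the function $\Phi(y)\mathbf e(-b_1y)$ evaluated at $y=\{\xi+\beta\nu\}$. Approximate this function in mean by a trigonometric polynomial. The average error is controlled by the equidistribution of the first coordinates. What remains is a combination of geometric series with ratios $\mathbf e((b_1+j)\beta+b_2)$, where $j$ is an integer. By the hypothesis on $\beta$, none of these ratios is $1$, so the averages tend to $0$ uniformly.

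Suppose that $k\ge2$, and let $P_k$ be the homogeneous part of $P$ of degree $k$. Increasing $\nu$ by a positive integer $w$ moves the argument of $P$ by the vector $\mathbf v=(\lfloor\beta w\rfloor,w)$ or $\mathbf v=(\lfloor\beta w\rfloor+1,w)$, according to which of two intervals contains $\{\xi+\beta\nu\}$. The correlation of (4.3) with its shift by $w$ is thus a sum of two averages of the same form, with $P$ replaced by $P(\cdot+\mathbf v)-P$. This polynomial has rational coefficients in degrees at least $k$. Its part of degree $k-1$ differs from the directional derivative $\partial_{\mathbf v}P_k$ by a rational polynomial.

The vectors $\mathbf v\in\mathbb Q^2$ for which $\partial_{\mathbf v}P_k$ is rational form a proper subspace. Since $\beta$ is irrational, our two vectors avoid this subspace for all but finitely many $w$. By induction, all but finitely many of the correlations tend to $0$ uniformly. Van der Corput's inequality (see [K]) now shows that the average of (4.3) does too, and the fact is proved.

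We return to (4.1) and fix an irrational $\alpha$. Put $\mu=2^{-n/d}m$ and $\bar x=x+n$. Then $1\le\mu\le2^{1/d}$ and $\mu^dA_d(\bar x)=2$, so $\bar x$ is a continuously differentiable, strictly decreasing function of $\mu$ alone. For $j\in\mathbb Z$, define
$$\rho_j=\frac{2^{-j}(\bar x+j)_+^{d-1}}{(d-1)!\,A_{d-1}(\bar x)},\qquad y_j=m(\bar x+j)-\frac{d-1}2-\sum_{k\in\mathbb Z}\rho_k\{(j-k)\alpha\}.$$
The $\rho_j$ are continuous functions of $\mu$ with sum $1$.

We first locate the critical layer. Fix $j$, take $s=\lfloor y_j\rfloor$, and choose $t$ so that $\theta_{n+j}=s$. Then
$$\lceil\theta_{n+k}\rceil=m(\bar x+k)+w_k,\qquad w_k=s-m(\bar x+j)+\{(j-k)\alpha\},$$
and the $w_k$ are uniformly bounded. If $my+w$ is an integer and $w$ is bounded, then
$$V(my+w)=\frac{(my)_+^d}{d!}+\Bigl(w+\frac{d-1}2\Bigr)\frac{(my)_+^{d-1}}{(d-1)!}+O\bigl((1+my_+)^{d-2}\bigr),$$
and for large $m$ the error vanishes when $y\le-1$. Multiply by $2^{-n-k-1}$ and sum over $k$. The leading terms sum to $1$, and we find that
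$$\begin{aligned}Q^-(t)&=1+\frac{\mu^dA_{d-1}(\bar x)}{2m}\bigl(-\{y_j\}+O(1/m)\bigr),\\ Q^+(t)&=1+\frac{\mu^dA_{d-1}(\bar x)}{2m}\bigl(\rho_j-\{y_j\}+O(1/m)\bigr).\end{aligned}$$
Fix $\varepsilon>0$. If $n$ is large and
$$\varepsilon\le\{y_j\}\le\rho_j-\varepsilon,\tag{4.4}$$
then $Q^-(t)<1<Q^+(t)$. By monotonicity $t=t^*$, so $l^*=n+j$ and $s^*=\lfloor y_j\rfloor$.

In this case, solving $Q(N^*)=1$ for $N^*_{l^*}$ and reducing modulo $1$ gives $r^+=\{P(s^*,M)\}$, where
$$P(s,M)=-\sum_{i\ge1}2^{-i}\binom{s+iM+\lceil i\alpha\rceil+d-1}{d}.$$
This is a polynomial in $s$ and $M$ whose coefficients depend only on $\alpha$ and $d$. Its coefficient of $s^{d-1}M^0$ differs by a rational number from
$$-\frac1{(d-1)!}\sum_{i\ge1}2^{-i}\lceil i\alpha\rceil=-\frac2{(d-1)!}\sum_{i\ge1}2^{-i}\bigl(\lceil i\alpha\rceil-\lceil(i-1)\alpha\rceil\bigr).$$
The last sum is a binary expansion in which the digit $1$ has the irrational frequency $\alpha$. Thus the coefficient is irrational, and since $d\ge2$ it is not the constant term.

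Regard $y_j$ as a function of $M$. If $n\to\infty$ with $2^{-n/d}M\to\mu\in(1,2^{1/d})$, then for each fixed $\nu$
$$y_j(M+\nu)=y_j(M)+\beta_j\nu+o(1),\qquad\beta_j=\frac{d}{d\mu}\bigl(\mu(\bar x+j)\bigr)=\bar x+j-\frac{d\,A_d(\bar x)}{A_{d-1}(\bar x)}.\tag{4.5}$$
Between consecutive integers, $\beta_j$ is a rational function of $\bar x$. If it were constant on such an interval, then $A_d(y)$ would have the form $c(y-c')^d$ there, and hence also on $[0,1]$. But on $[0,1]$
$$\frac{d!}2A_d(y)=y^d+d\,y^{d-1}+3\binom d2y^{d-2}+\cdots,$$
which does not have this form. Thus $\beta_j$ takes each value only finitely often. For all but countably many $\mu$, it therefore lies outside the countable field generated by the coefficients of $P$.

For such a $\mu$, start at $M=\lfloor2^{n/d}\mu\rfloor$ and consider the pairs
$$\bigl(\{y_j\},\ \{P(\lfloor y_j\rfloor,\cdot)\}\bigr)\tag{4.6}$$
at the arguments $M+1,\ldots,M+R$. By (4.5), those whose first coordinate is bounded away from $0$ and $1$ differ by $o(1)$ from the points (4.2) with $\xi=y_j(M)$. They therefore become equidistributed if we let first $n$ and then $R$ tend to infinity.

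Now let $\mu$ have its density $d/(\mu\log2)$, and let $\nu$ be uniform on $\{1,\ldots,R\}$. For fixed $R$, the distribution of $\lfloor2^{n/d}\mu\rfloor+\nu$ differs by $o(1)$ in total variation from the conditional distribution of $\lfloor m\rfloor$ given $\alpha$. Integrating over $\mu$, by bounded convergence, we conclude that conditionally on $\alpha$ the pair (4.6) is asymptotically uniform on the unit square and independent of $\mu$.

Combine this with (4.4) and let $\varepsilon\to0$. For every bounded continuous $\Psi\ge0$ we obtain
$$\liminf_{n\to\infty}\mathrm{Ex}\bigl[\Psi(s^*/m,r^+)\,\mathbf 1_{\{l^*=n+j\}}\bigm|\alpha\bigr]\ge\mathrm{Ex}_\mu\Bigl[\rho_j\int_0^1\Psi(\bar x+j,r)\,dr\Bigr].$$
The events on the left are disjoint for different $j$, and the measures on the right have total mass $1$. Thus a critical layer exists with probability tending to $1$, and the sum of these measures is the limiting distribution of $(s^*/m,r^+)$.

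Since $\log_2A_d(\bar x)$ is uniform on $[0,1]$, the variable $\bar x$ has density $A_{d-1}(\bar x)/(A_d(\bar x)\log2)$ on an interval of length $1$. Multiplying by $\rho_j$ and using $2^jA_d(\bar x)=A_d(\bar x+j)$ gives the density of $Z$ at $\bar x+j$. This proves (4.1). The limit does not depend on $\alpha$, so by bounded convergence $(s^*/m,r^+)$ is asymptotically independent of any functions of $\alpha$, even functions that vary with $n$.

It remains to consider the numbers $\delta_i^\pm$. The distribution of $\alpha$ tends to the uniform distribution in total variation, so we may take it to be uniform. Let $h_2/k_2<\alpha<h_1/k_1$ be the neighbors of $\alpha$ in the Farey sequence of order $R$. We use the standard facts (see [H2]) that $h_1k_2-h_2k_1=1$, and that $(k_1,k_2)$ runs once through the coprime pairs with $k_1,k_2\le R<k_1+k_2$. Every integer pair $(i,h)$ is an integer combination of $(k_1,h_1)$ and $(k_2,h_2)$, and if $1\le i\le R$ then exactly one of the two coefficients is positive. It follows that
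$$\min_{1\le i\le R}\delta_i^+=h_1-k_1\alpha=\frac{U_2}{k_2},\qquad\min_{1\le i\le R}\delta_i^-=k_2\alpha-h_2=\frac{1-U_2}{k_1},$$
with the minima attained at $i=k_1$ and $i=k_2$, respectively. Here $U_2$ is the relative position of $\alpha$ in its Farey interval, measured from the right. It is uniform and independent of $(k_1,k_2)$.

The Farey interval has length $1/(k_1k_2)$, and coprime pairs have density $6/\pi^2$. Moreover the function $6/(\pi^2x_1x_2)$ has integral $1$ over the triangle $x_1,x_2\le1<x_1+x_2$. Hence $(k_2/R,k_1/R)$ tends in distribution to $(X_1,X_2)$ as $R\to\infty$, and
$$\Bigl(R\min_{1\le i\le R}\delta_i^+,\ R\min_{1\le i\le R}\delta_i^-\Bigr)\longrightarrow\Bigl(\frac{U_2}{X_1},\ \frac{1-U_2}{X_2}\Bigr).\tag{4.7}$$
In particular, the minimizing indices tend to infinity in probability.

Finally, take $J_0=\lfloor(d-1)n/d\rfloor\le J$ and $J_1=J_0+\lfloor\sqrt n\rfloor$, both of which are asymptotic to $J$. Apply (2.7), for each sign, with the minimizing index $i\le J_0$, and apply (2.8) with $J_1$. Since $m^{d-1}\le2^{J_0+2}$, we have
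$$E=O\bigl((s^*/m+n)^{d-1}2^{-\sqrt n}\bigr),$$
which tends to $0$ in probability by (4.1). Also $\lambda=p^{d+1}2^{-s^*/m}$ and $q\to1$. By (4.1), (4.7) and asymptotic independence, the resulting upper and lower bounds for $J\Delta_d(p)/p^{d+1}$ both converge in distribution to the right side of (1.7). This proves (1.7).

The slopes in (4.5) also show that $G_d(p)$ does not tend to $0$. Let $m$ be an integer. Then $G_1(p)=-1/24$. For $d\ge2$, all the arguments of $B$ in the definition of $G_d$ are congruent modulo $1$. The function $B(\theta+u)-u^2$ is piecewise linear in $u$, with maximum $1/6-\|\theta\|^2$, so
$$G_d(p)=\frac{d(g-1)}{24}+\frac g2\Bigl(\frac16-\Bigl\|m\bar x-\frac d2\Bigr\|^2\Bigr).$$
Choose $\mu$ so that $\beta_0$ is irrational, and let $m$ run through a long string of consecutive integers near $2^{n/d}\mu$. For large $n$, the positive number $g$ is nearly constant along this string, while $\|m\bar x-d/2\|$ comes close to both $0$ and $1/2$. Thus the error $O(p^2)$ in (1.4) is best possible for every $d$.

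We end with a consequence for long blocks. If $p\le1/2$ is fixed and $m$ is irrational, then $|\varphi_k|<1$ for every $k\ne0$. Since $\sum_k|c_k|$ converges, (1.2) and (1.3) show that $L_d(p)-dH(K)\to\omega$ as $d\to\infty$. This limit differs from the constant $3/2-\log_2e=0.0573\ldots$ stated in [S] for long blocks of Bernoulli letters, a result that we have not used. That constant is the mean of $\sigma$, whereas $\omega$ is the maximum of $\sigma$ minus its mean.

## 5. References

[B1] F. Bassino, J. Clément, G. Seroussi and A. Viola, "Optimal Prefix Codes for Pairs of Geometrically Distributed Random Variables", *IEEE Trans. Information Theory*, 59:4 (2013) 2375–2395; arXiv:1102.2413.

[B2] V. Bergelson and A. Leibman, "Distribution of Values of Bounded Generalized Polynomials", *Acta Math.*, 198 (2007) 155–230.

[D] M. Drmota and W. Szpankowski, "Precise Minimax Redundancy and Regret", *IEEE Trans. Information Theory*, 50:11 (2004) 2686–2707.

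[G1] R. G. Gallager, "Variations on a Theme by Huffman", *IEEE Trans. Information Theory*, 24:6 (1978) 668–674.

[G2] R. G. Gallager and D. C. Van Voorhis, "Optimal Source Codes for Geometrically Distributed Integer Alphabets", *IEEE Trans. Information Theory*, 21:2 (1975) 228–230.

[G3] S. W. Golomb, "Run-Length Encodings", *IEEE Trans. Information Theory*, 12:3 (1966) 399–401.

[H1] R. R. Hall, "A Note on Farey Series", *J. London Math. Soc. (2)*, 2 (1970) 139–148.

[H2] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, fifth edition, Oxford University Press, 1979.

[K] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[L] L. L. Larmore and D. S. Hirschberg, "A Fast Algorithm for Optimal Length-Limited Huffman Codes", *J. ACM*, 37:3 (1990) 464–473.

[S] W. Szpankowski, "Asymptotic Average Redundancy of Huffman (and Other) Block Codes", *IEEE Trans. Information Theory*, 46:7 (2000) 2434–2443.

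[Z] N. Zaman and N. Pippenger, "Asymptotic Analysis of Run-Length Encoding", arXiv:1504.04070 (2015).
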